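\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bm}

\newcommand{\mr}{\mathrm}
\newcommand{\mmse}{\mathrm{mmse}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Short Proof That Turbo Signal Recovery with\\
Partial DFT Matrices Outperforms AMP\\ with IID Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter revisits a theorem of Ma, Yuan and Ping. According to state evolution, the error of turbo signal recovery (TSR) with a partial discrete Fourier transform (DFT) matrix is at no iteration larger than that of approximate message passing (AMP) with an independent identically distributed (IID) Gaussian matrix. We give a self-contained proof that consists of one explicit estimator and one short induction. It involves no differentiation and no convergence analysis of TSR. It gives strict inequalities for every signal distribution with zero mean and unit variance.
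\end{abstract}

\begin{IEEEkeywords}
Compressed sensing, turbo signal recovery, AMP, state evolution, MMSE inequality.
\end{IEEEkeywords}

\section{Introduction}
Approximate message passing (AMP) \cite{DMM} recovers a signal iteratively from noisy linear measurements. For a large sensing matrix with independent identically distributed (IID) Gaussian entries, its mean-squared error (MSE) follows a scalar recursion known as state evolution \cite{BM}. We write AMP-IID for this setting, with the minimum MSE (MMSE) denoiser.

Matrices with orthogonal rows call for other algorithms \cite{KV,TCS}. One of them is turbo signal recovery (TSR), which was introduced in \cite{TCS}, along with its state evolution, for partial discrete Fourier transform (DFT) matrices. We write TSR-DFT for this setting. Ma, Yuan and Ping \cite[Proposition~2 and Corollary~1]{MYP} proved that the state evolution of TSR-DFT is at least as good as that of AMP-IID in every iteration.

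TSR was later generalized to orthogonal AMP \cite{OAMP} and vector AMP \cite{VAMP}. Monotone convergence of their state evolution is proved in \cite{OAMP} and, through sufficient statistics, in \cite{TakeuchiLM}. For the comparison with AMP-IID, the proof in \cite{MYP} is the only one we know. It rests on a formula for the derivative of the MMSE \cite[Proposition~9]{GWSV} and on a preliminary analysis of the TSR iterates.

This letter gives a simpler proof. The main idea is to evaluate the transfer function of TSR at the state of \emph{AMP}, where the comparison becomes the single line \eqref{eq:key}. The only other ingredient is a known MMSE inequality, which we prove directly by writing down an estimator.

\section{Problem Description}
The measurements are
\begin{equation}
\bm{y}=\bm{S}\bm{F}\bm{x}+\bm{n}.
\end{equation}
Here $\bm{F}$ is the $N\times N$ unitary DFT matrix, $\bm{S}$ selects $M$ of its rows at random, and $\bm{n}\sim\mathcal{CN}(\bm{0},\sigma^2\bm{I})$. Throughout,
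\begin{equation}
\delta\equiv M/N\in(0,1),\qquad \sigma^2\ge 0.
\end{equation}
For AMP-IID, $\bm{SF}$ is replaced by a matrix with IID $\mathcal{CN}(0,1/N)$ entries.

The entries of $\bm{x}$ are IID copies of a complex random variable $x$ with zero mean and unit variance. Nothing else is assumed about $x$. In particular, this covers the Bernoulli-Gaussian signal of \cite{MYP}, which is drawn from $\mathcal{CN}(0,\lambda^{-1})$ with probability $\lambda$ and is zero otherwise.

\section{Turbo Signal Recovery}
For orientation, we recall the algorithm of \cite{TCS} in condensed form. It keeps an estimate $\bm{z}$ of $\bm{Fx}$ and a variance $v$, starting from $\bm{z}=\bm{0}$ and $v=1$. The linear module computes
\begin{subequations}\label{eq:moduleA}
\begin{align}
\bm{q}&\leftarrow\bm{F}^{\mr{H}}\big(\bm{z}+\delta^{-1}\bm{S}^{\mr{H}}(\bm{y}-\bm{Sz})\big),\\
\eta&\leftarrow\frac{\delta}{(1-\delta)v+\sigma^2}.
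\end{align}
\end{subequations}
The denoising module treats $\bm{q}$ as $\bm{x}$ plus additive white Gaussian noise (AWGN) of variance $1/\eta$. It finds the posterior mean $\hat{\bm{x}}$ and the average posterior variance $\bar v$, and returns
\begin{equation}\label{eq:moduleB}
v\leftarrow(1/\bar v-\eta)^{-1},\qquad
\bm{z}\leftarrow v\bm{F}(\hat{\bm{x}}/\bar v-\eta\bm{q}).
\end{equation}

State evolution tracks $\eta$ and $v$, with $\bar v$ replaced by its mean under the AWGN model. For DFT matrices, this model is an assumption of \cite{TCS,MYP}, supported there by simulations. (See \cite{VAMP,TakeuchiEP} for its justification with rotationally invariant matrices.) Both the theorem of \cite{MYP} and ours concern the state evolution recursions themselves.

\section{State Evolution Analysis}
We first prove the MMSE inequality, then state the two recursions, and finally compare them.

\subsection{An MMSE Inequality for an AWGN System}
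An \emph{observation} of $x$ at signal-to-noise ratio (SNR) $s\ge0$ is
\begin{equation}
r=sx+\sqrt{s}\,w,
\end{equation}
with $w\sim\mathcal{CN}(0,1)$ independent of $x$. For $s>0$, this is a rescaling of $x$ plus AWGN of variance $1/s$. Let
\begin{equation}
\mmse(s)\equiv\mr{E}\big\{|x-\mr{E}\{x|r\}|^2\big\},
\end{equation}
so that $\mmse(0)=1$. By Bayes' rule, the posterior of $x$ is proportional to its prior times the weight
\begin{equation}\label{eq:weight}
\exp\big(2\,\mr{Re}(x^*r)-s|x|^2\big).
\end{equation}
The weight is positive and the prior is not a point mass, so neither is the posterior. Hence $\mmse(s)>0$.\vspace{3pt}

\begin{proposition}\label{prop:mmse}
For $s\ge0$ and $h>0$,
\begin{equation}\label{eq:mmse}
\frac{1}{\mmse(s+h)}\ge\frac{1}{\mmse(s)}+h.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Take a second observation $r'=hx+\sqrt{h}\,w'$, with $w'$ independent of $(x,w)$. Then $r+r'$ is an observation at SNR $s+h$, and its weight \eqref{eq:weight} is the product of the weights of $r$ and $r'$. So the MMSE given the pair $(r,r')$ is $\mmse(s+h)$.

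Put $\hat x=\mr{E}\{x|r\}$ and $m=\mmse(s)$, and estimate $x$ by $(\hat x+mr')/(1+hm)$. The error is
\begin{equation*}
\frac{(\hat x-x)+m\sqrt{h}\,w'}{1+hm}.
\end{equation*}
Since $w'$ has zero mean and is independent of $\hat x-x$,
\begin{equation*}
\mmse(s+h)\le\frac{m+hm^2}{(1+hm)^2}=\frac{1}{1/m+h},
\end{equation*}
which is \eqref{eq:mmse}.
\end{IEEEproof}\vspace{3pt}

Thus $\mmse(\cdot)$ is strictly decreasing, and
\begin{equation}\label{eq:f}
f(s)\equiv\frac{1}{\mmse(s)}-s
\end{equation}
is non-decreasing, with $f(s)\ge f(0)=1$.

We claim no novelty for Proposition~\ref{prop:mmse}. The monotonicity of $f$ is a form of the single-crossing property \cite[Proposition~16]{GWSV}. It appears in \cite[Proposition~1]{MYP} and \cite[Lemma~2]{OAMP}; see also \cite[Theorem~1]{RP} and the matrix version in \cite{RPD}. The proof above joins two standard ideas, the addition of SNRs \cite{GSV}, \cite[Proposition~3]{GWSV} and the linear estimation bound \cite[Proposition~15]{GWSV}. It is in the spirit of Zamir's proof of the Fisher information inequality \cite{Zamir}.

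\subsection{State Evolution of TSR-DFT and AMP-IID}
By \eqref{eq:moduleA} and \eqref{eq:moduleB}, the state evolution of TSR-DFT is $\eta_{t+1}=\delta/((1-\delta)v_t+\sigma^2)$ and $v_{t+1}=1/f(\eta_{t+1})$, with $v_0=1$. Following \cite{MYP}, we use the rescaled variance $u_t\equiv(1-\delta)v_t$. For AMP-IID, let $\gamma_t$ be the SNR and $a_t$ the variance. For $t\ge0$, the two recursions compared in \cite{MYP} read
\begin{alignat}{3}
&\text{TSR-DFT:}\quad& u_t&=\frac{1-\delta}{f(\eta_t)},&\eta_{t+1}&=\frac{\delta}{u_t+\sigma^2},\label{eq:TSR}\\
&\text{AMP-IID:}\quad& a_t&=\mmse(\gamma_t),\quad&\gamma_{t+1}&=\frac{\delta}{a_t+\sigma^2}.\label{eq:AMP}
\end{alignat}
We start them from $\eta_0=\gamma_0=0$, which gives the prescribed initial variances $u_0=1-\delta$ and $a_0=1$. All $u_t$ and $a_t$ are positive and finite, because $f\ge1$ and $0<\mmse\le1$. In \cite{MYP}, $u_t$ and $a_t$ are denoted by $v^t_{\text{TSR-DFT}}$ and $v^t_{\text{AMP-IID}}$.

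\subsection{Comparison of the Two Recursions}
The next two statements are \cite[Proposition~2 and Corollary~1]{MYP}, with strict inequalities in place of weak ones.\vspace{3pt}

\begin{proposition}\label{prop:main}
$u_t<a_t$ for every $t\ge0$.
\end{proposition}\vspace{3pt}
\begin{IEEEproof}
We use induction with the hypothesis
\begin{equation}\label{eq:hyp}
\gamma_t\le\eta_t\quad\text{and}\quad\gamma_t<\gamma_{t+1},
\end{equation}
which is clear for $t=0$. Assume it for some $t$. Since $f$ is non-decreasing and $\gamma_t<\gamma_{t+1}\le\delta/a_t$,
\begin{equation}\label{eq:key}
\frac{1-\delta}{u_t}=f(\eta_t)\ge f(\gamma_t)=\frac{1}{a_t}-\gamma_t>\frac{1-\delta}{a_t}.
\end{equation}
So $u_t<a_t$, and therefore $\gamma_{t+1}<\eta_{t+1}$. Also, $\gamma_t<\gamma_{t+1}$ gives $a_{t+1}<a_t$, and therefore $\gamma_{t+1}<\gamma_{t+2}$. Thus \eqref{eq:hyp} holds for $t+1$.
\end{IEEEproof}\vspace{3pt}

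The predicted MSE in iteration $t$ is $\mmse(\eta_{t+1})$ for TSR-DFT and $\mmse(\gamma_{t+1})$ for AMP-IID.\vspace{3pt}

\begin{corollary}\label{cor:main}
$\mmse(\eta_{t+1})<\mmse(\gamma_{t+1})$ for every $t\ge0$.
\end{corollary}\vspace{3pt}
\begin{IEEEproof}
We showed above that $\gamma_{t+1}<\eta_{t+1}$, and $\mmse(\cdot)$ is strictly decreasing.
\end{IEEEproof}

\subsection{Relation to the Earlier Proof}
Our argument shares with \cite{MYP} the function $f$, the rescaling by $1-\delta$, and the use of induction. It removes two parts of that proof.

The first is the derivative of the MMSE. In \cite{MYP}, $f$ is shown to be monotone by expressing this derivative through the second moment of the posterior variance. The formula is imported from \cite{GWSV}, where it is proved for real signals after establishing posterior moment bounds and smoothness of the MMSE. Proposition~\ref{prop:mmse} needs only Bayes' rule and the variance of a sum, and it applies directly to complex signals.

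The second is the analysis of the TSR iterates. The proof in \cite{MYP} first establishes $u_{t+1}\le u_t$. It substitutes this into an implicit equation linking $u_t$ and $u_{t+1}$, rearranges the result to reach $u_{t+1}\le\mmse(\eta_{t+1})$, and then compares with AMP in a further induction. In \eqref{eq:key}, we pass to the AMP state at once. All that remains is $\gamma_ta_t<\delta$, which is read off from \eqref{eq:AMP} because the AMP SNR increases.

Although we do not use it, the convergence of the TSR state evolution also follows from Proposition~\ref{prop:mmse}. The map $\eta_t\mapsto\eta_{t+1}$ is non-decreasing and $\eta_0<\eta_1$, so the positive sequence $\{u_t\}$ is non-increasing.

\section{Examples}
Two examples, both with $\sigma^2=0$, can be computed by hand.

First, let $x\sim\mathcal{CN}(0,1)$. Then $\mmse(s)=1/(1+s)$ and $f\equiv1$. Hence $u_t=1-\delta$ and $1/a_{t+1}=1+\delta/a_t$, which gives
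\begin{equation}
u_t/a_t=1-\delta^{t+1}.
\end{equation}
So the strict inequality of Proposition~\ref{prop:main} can become an equality in the limit $t\to\infty$.

Second, Proposition~\ref{prop:mmse} cannot be replaced by the more familiar facts that $\mmse(s)$ is non-increasing and at most $1/(1+s)$. Take $\delta=1/2$, and substitute for $\mmse(\cdot)$ any positive function with these two properties that equals $1$ at $s=0$ and $1/4$ on $[1/2,3]$. Then
\begin{equation*}
(u_0,u_1,u_2)=\big(\tfrac12,\tfrac16,\tfrac12\big),\quad
(a_0,a_1,a_2)=\big(1,\tfrac14,\tfrac14\big),
\end{equation*}
and the comparison fails at $t=2$.

\section{Conclusions}
We have given an elementary proof of the theorem of Ma, Yuan and Ping, using one estimator and one induction along the AMP trajectory. Under state evolution, the advantage of TSR-DFT over AMP-IID is strict in every iteration, for every normalized signal distribution, with or without measurement noise.

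\begin{thebibliography}{99}

\bibitem{DMM}
D.~L. Donoho, A.~Maleki, and A.~Montanari, ``Message-passing algorithms for compressed sensing,'' \emph{Proc. Nat. Acad. Sci.}, vol.~106, no.~45, pp.~18914--18919, 2009.

\bibitem{BM}
M.~Bayati and A.~Montanari, ``The dynamics of message passing on dense graphs, with applications to compressed sensing,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp.~764--785, 2011.

\bibitem{KV}
Y.~Kabashima and M.~Vehkaper\"a, ``Signal recovery using expectation consistent approximation for linear observations,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2014, pp.~226--230.

\bibitem{TCS}
J.~Ma, X.~Yuan, and L.~Ping, ``Turbo compressed sensing with partial DFT sensing matrix,'' \emph{IEEE Signal Process. Lett.}, vol.~22, no.~2, pp.~158--161, 2015.

\bibitem{MYP}
J.~Ma, X.~Yuan, and L.~Ping, ``On the performance of turbo signal recovery with partial DFT sensing matrices,'' arXiv:1503.05314, 2015.

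\bibitem{OAMP}
J.~Ma and L.~Ping, ``Orthogonal AMP,'' arXiv:1602.06509, 2016.

\bibitem{VAMP}
S.~Rangan, P.~Schniter, and A.~K. Fletcher, ``Vector approximate message passing,'' arXiv:1610.03082, 2016.

\bibitem{TakeuchiLM}
K.~Takeuchi, ``On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy,'' arXiv:2111.05522, 2021.

\bibitem{GWSV}
D.~Guo, Y.~Wu, S.~Shamai, and S.~Verd\'u, ``Estimation in Gaussian noise: Properties of the minimum mean-square error,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, pp.~2371--2385, 2011. Numbering as in arXiv:1004.3332.

\bibitem{TakeuchiEP}
K.~Takeuchi, ``Rigorous dynamics of expectation-propagation-based signal recovery from unitarily invariant measurements,'' arXiv:1701.05653, 2017.

\bibitem{RP}
G.~Reeves and H.~D. Pfister, ``Understanding phase transitions via mutual information and MMSE,'' arXiv:1907.02095, 2019.

\bibitem{RPD}
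G.~Reeves, H.~D. Pfister, and A.~Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2018.

\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{Zamir}
R.~Zamir, ``A proof of the Fisher information inequality via a data processing argument,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~3, pp.~1246--1250, 1998.

\end{thebibliography}

\end{document}
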